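\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\V}{\mathcal V}
\newcommand{\cL}{\mathcal L}
\newcommand{\cC}{\mathcal C}
\newcommand{\dist}{\mathsf d}
\DeclareMathOperator*{\Med}{Med}

\title{Learning Probability Flows from Discrete Observations\\ without Discretization Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The probability velocity of a stochastic differential equation (SDE) is defined in continuous time, but it must be learned from $N$ trajectories recorded at intervals $\Delta t$. For a linear model of dimension $p$, Shang, Liu and Zhu bound the error by $O(\Delta t+\sqrt{p\log(2p/\delta)/(N\Delta t)})$ with probability $1-\delta$, which is at best of order $N^{-1/3}$. We remove both the bias $\Delta t$ and the factor $1/\Delta t$. Our estimator has error $O(\sqrt{(p+\log(2/\delta))/N})$ at every sampling interval below a threshold that depends on neither $N$ nor the basis, and this rate is minimax optimal. The result holds on $\R^d$ for unknown smooth bounded coefficients, an initial density with bounded logarithmic derivatives, and a regularizing semigroup. The noise may be degenerate, since a uniform H\"ormander condition suffices. For smooth Lipschitz SDEs with arbitrary noise, we obtain the same rate up to a term $O(\Delta t^k)$ for any prescribed $k$, and show that this term cannot be replaced by one that decays faster than every power. We also bound the error of generated trajectories between observation times.
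\end{abstract}

\noindent\textbf{Keywords:} Probability flows, Discretely observed diffusions, Degenerate noise, Aliasing, Minimax rates

\section{Introduction}

A stochastic system moves in continuous time, while an experiment records it on a grid. Its probability velocity $v$ defines an ordinary differential equation with the same marginal laws and probability currents. An estimate of $v$ therefore turns discrete recordings into a continuous-time generator.

The PhiBE-Flow method of Shang, Liu and Zhu \cite{slz} estimates $v$ from observed increments. Their main guarantee \cite[Corollary 1]{slz} concerns $N$ independent trajectories and a realizable linear model of dimension $p$. It states that, with probability at least $1-\delta$, the $L^2$ error on a compact set satisfies
\begin{equation}\label{eq:old}
\|v_N-v\|\le L_v\Delta t+C_{\V}\sqrt{\frac{p\log(2p/\delta)}{N\Delta t}}+o(\Delta t).
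\end{equation}
On a fixed grid this bound does not tend to zero as $N$ grows. On a fine grid its second term is large, and the best compromise gives order $N^{-1/3}$. Does the sampling interval have to limit the accuracy at all?

For a large class of systems it does not. We construct an estimator for which
\begin{equation}\label{eq:new}
\|v_N-v\|\le C\bigl(1+D_{\V}\Delta t^k\bigr)\sqrt{\frac{p+\log(2/\delta)}{N}}
\qquad\text{for every }\Delta t\le h_0 .
\end{equation}
The norm is taken over all of $\R^d$, the order $k$ is arbitrary, and $D_\V$ measures the smoothness of the basis. The constants $C$ and $h_0$ do not depend on $N$, $\delta$ or the basis.

The proof has three parts. The noise in a two-sided difference splits into a forward and a backward martingale, which removes the factor $1/\Delta t$. The remaining bias is $\Delta t^k$ times a functional of the SDE coefficients that is Lipschitz in a negative Sobolev norm. In that norm the coefficients can be recovered at rate $N^{-1/2}$ on a fixed grid, so the bias can be estimated and subtracted. The last part rests on an exact inversion formula, whose remainder is small whenever the semigroup is continuous in operator norm. It needs no ellipticity, reversibility or stationarity.

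The paper establishes the following.
\begin{itemize}
\item The bound \eqref{eq:new} holds for regularizing dynamics. With an added term $O(\Delta t^k)$, the same rate holds for general smooth dynamics (Theorem~\ref{thm:main}).
\item The rate is minimax optimal, and a discretization term is unavoidable without regularization (Theorem~\ref{thm:lower}).
\item On a fixed grid and with no basis, generated trajectories converge at a nearly parametric rate, uniformly in time (Corollary~\ref{cor:flow}). The analysis in \cite{slz} gives no trajectory bound for the learned field.
\end{itemize}

\section{Related Work}

\subsection{Learning Probability Velocities}

Nelson \cite{nelson} described $v$ as the limit of conditional two-sided differences. Frishman and Ronceray \cite{fr} estimate its projection on a basis in steady state, and discuss both the sampling error and the bias from a finite time step. Jha et al.\ \cite{ftm} train on two-sided differences in the transient regime. For additive noise, they bound the mean squared error of their full-trajectory loss at one fixed field by $O(N^{-1}+\Delta t^2)$. It is thus known that averaging along a trajectory stabilizes the variance of the loss. Their bound retains a first-order bias and does not concern the minimizer. Our uncorrected loss with $k=1$ is their one-step loss averaged along the trajectory.

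Yi, Balakrishnan and Mena \cite{ybm} find minimax rates for a different target, the minimum-energy velocity, from snapshots or noiseless trajectories. Their dynamics are not autonomous, and their rates contain an unavoidable grid term.

\subsection{Diffusions at a Fixed Sampling Interval}

Distinct SDEs can have the same transition kernel, a phenomenon called aliasing \cite{phillips}. Reversibility excludes it \cite{hs}. Nonparametric rates at a fixed interval were obtained for scalar diffusions by Gobet, Hoffmann and Rei\ss{} \cite{ghr}, and for reversible isotropic diffusions on bounded domains by Nickl \cite{nickl}. Those arguments use the spectral theory of self-adjoint elliptic operators, which is not available here.

\subsection{Tools}

Higher-order differences for diffusion coefficients appear in \cite{stanton,phibe}. Our variance bound is a discrete form of the forward--backward decomposition of Lyons and Zheng \cite{lz}. Correcting a bias by simulating a fitted model is the idea behind the parametric bootstrap and indirect inference \cite{gmr}. We aggregate trajectories by the minimax median-of-means rule \cite{lm,ll}, and analyze it through VC dimension as in \cite{depersin}.

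\section{Method}

\subsection{Problem Setting}

Let $X$ solve
\[
dX_t=b(X_t)\,dt+\sigma(X_t)\,dB_t,\qquad X_0\sim\rho_0,
\]
in $\R^d$, with $X_0$ independent of $B$. The coefficients $c=(b,\sigma)$ and the density $\rho_0$ are unknown. Write $\Sigma=\sigma\sigma^\top$, let $\cL=b\cdot\nabla+\frac12\Sigma:\nabla^2$ be the generator, and let $P_t$ be the semigroup. If $\rho_t$ is the density of $X_t$, the probability velocity is
\[
v(\cdot,t)=b-\frac{\nabla\cdot(\Sigma\rho_t)}{2\rho_t}.
\]
Integration by parts gives, for test fields $u$,
\begin{equation}\label{eq:weak}
\E[u(X_t)\cdot v(X_t,t)]=\E[\mathcal Gu(X_t)],\qquad
\mathcal Gu:=b\cdot u+\tfrac12\Sigma:\nabla u .
\end{equation}

We observe $N$ independent copies of $\Xi=(X_{t_0},\dots,X_{t_L})$, where $t_j=jh$, $h=\Delta t\le1$ and $T=Lh$. Fix an integer $k\ge1$ with $L\ge4k$, and set
\[
J=\{k,\dots,L-k\},\qquad n=|J|,\qquad
\mu=\frac1n\sum_{j\in J}\mathrm{Law}(X_{t_j})\otimes\delta_{t_j}.
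\]
We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu)$, and $\|\cdot\|_4$ for the norm of $L^4(\mu)$. The model $\V_p$ is a $p$-dimensional space of fields $u(x,t)$ on which $\|\cdot\|$ is a norm. Let $\Pi$ be the orthogonal projection onto it, and write $u_j=u(\cdot,t_j)$. Throughout, $\delta\in(0,1)$ and
\[
\varepsilon_N=\sqrt{\frac{p+\log(2/\delta)}N}.
\]

\subsection{Two-Sided Objective}

Define
\[
a_i=\frac{(-1)^{i+1}}i\binom ki,\qquad
Y_j=\frac1{2h}\sum_{i=1}^ka_i\,(X_{t_{j+i}}-X_{t_{j-i}}),\qquad
v_h(x,t_j)=\E[Y_j\mid X_{t_j}=x].
\]
For one trajectory put
\[
\langle u,u'\rangle_\Xi=\frac1n\sum_{j\in J}u_j(X_{t_j})\cdot u'_j(X_{t_j}),\qquad
S_\Xi(u)=\frac1n\sum_{j\in J}u_j(X_{t_j})\cdot Y_j .
\]
Let $K$ be the least odd integer above $C_0(p+\log(2/\delta))$, where $C_0$ is a universal constant. Form $K$ disjoint blocks of $\lfloor N/K\rfloor$ trajectories. A subscript $I$ in place of $\Xi$ denotes the average over block $I$. Given a linear functional $A$ on $\V_p$, set
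\begin{equation}\label{eq:estimator}
\mathcal J_I(u)=\|u\|_I^2-2S_I(u)+2A(u),\qquad
v_N^A\in\operatorname*{arg\,min}_{u\in\V_p}\ \sup_{u'\in\V_p}\ \Med_I\bigl[\mathcal J_I(u)-\mathcal J_I(u')\bigr],
\end{equation}
with $v_N^A=0$ if no minimizer exists. The choice $A=0$ gives the \emph{uncorrected estimator}. It fits no SDE and uses no derivative of the basis.

\subsection{Bias Correction}\label{sec:correction}

The correction uses a known class
\[
\cC=\{(b',\sigma'):\ \|b'\|_{C^m}+\|\sigma'\|_{C^m}\le M_m\text{ for all }m\ge0\},
\]
where $(M_m)$ is any sequence of finite numbers. Members of $\cC$ may be degenerate. Let
\[
\mathcal F=\{x\mapsto e^{\mathrm i(x_i+x_j)}:1\le i\le j\le d\},\qquad
w_0(x)=(1+|x|^2)^{d/2},\qquad
\cL_h^{c'}=\frac{P_h^{c'}-\mathrm{Id}}h .
\]
Each trajectory defines the following elements of the Sobolev space $H^{-d}(\R^d)$:
\[
Z=\frac1L\sum_{j=0}^{L-1}w_0(X_{t_j})\,\delta_{X_{t_j}},\qquad
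Z_f=\frac1L\sum_{j=0}^{L-1}\frac{f(X_{t_{j+1}})-f(X_{t_j})}h\,w_0(X_{t_j})\,\delta_{X_{t_j}},\quad f\in\mathcal F .
\]
Let $\widetilde m$ and $\widetilde m_f$ be the geometric medians of $\lceil C_d\log(2/\delta)\rceil$ block averages of $Z$ and $Z_f$, where $C_d$ depends only on $d$. The \emph{pilot} $\widetilde c$ minimizes
\begin{equation}\label{eq:pilot}
\max_{f\in\mathcal F}\bigl\|\widetilde m_f-\widetilde m\,\cL_h^{c'}f\bigr\|_{H^{-d}}
\end{equation}
over $c'\in\cC$, up to an additive $N^{-1/2}$. If there are fewer trajectories than blocks, $\widetilde c$ is any fixed member of $\cC$.

Let $\E^{c',\nu}$ denote expectation for the SDE with coefficients $c'$ and initial law $\nu$. The bias of the objective under that SDE is
\[
\beta^{c',\nu}(u)=\E^{c',\nu}\Bigl[S_\Xi(u)-\frac1n\sum_{j\in J}\mathcal G^{c'}u_j(X_{t_j})\Bigr].
\]
By \eqref{eq:weak}, $\beta^{c,\rho_0}(u)=\langle u,v_h-v\rangle$. The \emph{corrected estimator} is \eqref{eq:estimator} with $A=\beta^{\widetilde c,\nu_N}$, where $\nu_N$ is the empirical law of the initial states. Both stages use the same data.

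\section{Theoretical Guarantees}

We treat the population problem first, then the sampling error, and then combine the two. There are two levels of regularity.

\begin{assumption}[Smooth dynamics]\label{ass:smooth}
The coefficients $b,\sigma$ are smooth, and each of their derivatives of positive order is bounded. The density $\rho_0$ is smooth and positive. The variables $|X_0|$ and $\partial^\alpha\log\rho_0(X_0)$, $|\alpha|\ge1$, have moments of all orders.
\end{assumption}

\begin{assumption}[Regularizing dynamics]\label{ass:reg}
Assumption~\ref{ass:smooth} holds, $c\in\cC$, and $\nabla\log\rho_0\in C_b^\infty$. Moreover, for some nonincreasing $\Theta:(0,\infty)\to(0,\infty)$,
\begin{equation}\label{eq:gradient}
\|\nabla P_tf\|_\infty\le\Theta(t)\|f\|_\infty,\qquad t>0,\quad f\in C_c^\infty .
\end{equation}
\end{assumption}

The function $\Theta$ may blow up arbitrarily fast at zero. Condition \eqref{eq:gradient} holds under the uniform H\"ormander condition \cite{ks}, which reads as follows. Let $V_0$ be the Stratonovich drift and $V_1,\dots,V_r$ the columns of $\sigma$. Among $V_1,\dots,V_r$ and their iterated brackets with $V_0,\dots,V_r$, there are finitely many fields $W_i$ such that $\sum_iW_iW_i^\top$ is uniformly positive definite on $\R^d$.

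Unless stated otherwise, $C$ depends on the dimensions, $k$, $T$, $\rho_0$ and the bounds in the assumption in force. It does not depend on $N$, $h$, $\delta$ or $\V_p$.

\subsection{Population Approximation}

The first result raises the order in \cite[Theorem 1]{slz} from one to $k$, on the whole space.

\begin{theorem}[Approximation of any order]\label{thm:population}
Under Assumption~\ref{ass:smooth}, $\|v_h-v\|_4\le Ch^k$.
\end{theorem}

The second shows that, for regularizing dynamics, one transition determines the coefficients in a Lipschitz way. For integers $s\ge0$ put
\[
w=w_0\rho_0,\qquad [g]_s=\|wg\|_{H^{-s}},\qquad
\dist(c,c')=[b-b']_{d+2}+[\Sigma-\Sigma']_{d+2}.
\]

\begin{theorem}[Exact recovery from one transition]\label{thm:stability}
Under Assumption~\ref{ass:reg}, there is $h_0>0$, depending only on $\cC$, $\rho_0$ and $\Theta$, such that
\[
\dist(c,c')\le C\max_{f\in\mathcal F}\bigl[\cL_h^cf-\cL_h^{c'}f\bigr]_d
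\qquad\text{for all }h\le h_0\text{ and }c'\in\cC .
\]
\end{theorem}

The competitor $c'$ need not be close to $c$ and need not satisfy \eqref{eq:gradient}. Appendices~\ref{app:population} and~\ref{app:stability} contain the proofs.

\subsection{Finite-Sample Convergence}

The sampling error is governed by two moments. With suprema over $u\in\V_p$ such that $\|u\|=1$, define
\[
\kappa^4=\sup_u\E\|u\|_\Xi^4,\qquad
\Lambda=\sup_u\max_{1\le|i|\le k}\frac1{n|i|h}\sum_{j\in J}\E\bigl|u_j(X_{t_j})\cdot(X_{t_{j+i}}-X_{t_j})\bigr|^2 .
\]

\begin{theorem}[Finite-sample convergence]\label{thm:sample}
There are universal constants $c_0,C_0,C_1$ with the following property. Let $\Xi$ be any square-integrable Markov chain in $\R^d$, fix $u_\star\in\V_p$, and suppose that
\begin{equation}\label{eq:size}
N\ge c_0\kappa^4\bigl(p+\log(2/\delta)\bigr).
\end{equation}
Then, with probability at least $1-\delta/2$, every linear functional $A$ satisfies
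\[
\|v_N^A-u_\star\|\le5\sup_{u\in\V_p,\,\|u\|=1}\bigl|\langle u,v_h-u_\star\rangle-A(u)\bigr|
+C_1\Bigl(2^k\sqrt{\Lambda/T}+\kappa\|v_h-u_\star\|_4\Bigr)\varepsilon_N .
\]
\end{theorem}

In particular, if $v_h\in\V_p$, then $\|v_N^0-v_h\|\le C_12^k\sqrt{\Lambda/T}\,\varepsilon_N$. The horizon $T$ takes the place of $\Delta t$ in \cite[Theorem 2]{slz}, and $p+\log(2/\delta)$ takes the place of $p\log(2p/\delta)$. No exponential moment is required. The sub-exponential Gram condition of \cite{slz}, with constant $K_G$, implies $\kappa^4\le1+2K_G^2$. The next lemma shows that $\Lambda$ hides no dependence on $h$.

\begin{lemma}[Noise level]\label{lem:noise}
Let $\bar\kappa^2=\sup_{\|u\|=1}\frac1n\sum_{j\in J}\|u_j\|^2_{L^4(\rho_{t_j})}$. Under Assumption~\ref{ass:smooth}, $\kappa\le\bar\kappa$ and $\Lambda\le C\bar\kappa^2$. Under Assumption~\ref{ass:reg}, $\Lambda\le C$ for every basis.
\end{lemma}

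Our global smoothness assumptions differ from the local expansions assumed in \cite{slz}. In their setting, moment bounds are enough to remove the factor $1/\Delta t$ for their own loss.

\begin{proposition}[The PhiBE-Flow loss]\label{prop:phibe}
Replace $J$ by $\{0,\dots,L-1\}$ and $S_\Xi$ by
\[
S_\Xi(u)=\frac1{Lh}\sum_{j=0}^{L-1}\Bigl(u_j(X_{t_j})\cdot\Delta_j+\tfrac12\Delta_j^\top\nabla u_j(X_{t_j})\Delta_j\Bigr),
\qquad \Delta_j=X_{t_{j+1}}-X_{t_j}.
\]
Suppose, as in \cite{slz}, that $\E S_\Xi(u)=\langle u,\widehat v\rangle$ on $\V_p$ and that the PhiBE field $\widehat v$ lies in $\V_p$. Suppose also that $\sup_{t\le T}\E(|b(X_t)|^8+|\sigma(X_t)|^8)\le M$ and that $\|u\|_4+\|\nabla u\|_4\le M\|u\|$ on $\V_p$. Then, under \eqref{eq:size}, $\|v_N^0-\widehat v\|\le C_{M,T,d}\,\varepsilon_N$ with probability at least $1-\delta$.
\end{proposition}

These three results are proved in Appendix~\ref{app:sample}.

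\subsection{Overall Convergence}

Let $\mathcal E=\|v-\Pi v\|+C_1\kappa\|v-\Pi v\|_4\,\varepsilon_N$. This approximation term vanishes when $v\in\V_p$.

\begin{theorem}[Main theorem]\label{thm:main}
Suppose that \eqref{eq:size} holds.
\begin{enumerate}
\item[(a)] Under Assumption~\ref{ass:smooth}, with probability at least $1-\delta$, the uncorrected estimator satisfies
\[
\|v_N-v\|\le\mathcal E+C\bar\kappa\,\varepsilon_N+Ch^k .
\]
\item[(b)] Let Assumption~\ref{ass:reg} hold and let $h\le h_0$. Suppose that $u_j\in C_b^\infty$ for $u\in\V_p$ and $j\in J$, and put
\[
D_\V=\sup_{u\in\V_p,\,\|u\|=1}\ \max_{j\in J}\|u_j\|_{C^{d+4k+6}}.
\]
With probability at least $1-\delta$, the corrected estimator satisfies
\[
\|v_N-v\|\le\mathcal E+C\bigl(1+D_\V h^k\bigr)\sqrt{\frac{p+\log(2/\delta)}N}.
\]
\end{enumerate}
\end{theorem}

\paragraph{Remark.}
Consider a fixed linearly independent basis in $C_b^\infty(\R^d\times[0,T])$. As $h\to0$, its Gram matrix under $\mu$ tends to its positive definite Gram matrix under $T^{-1}\rho_t(x)\,dx\,dt$. Hence $\kappa$, $\bar\kappa$ and $D_\V$ stay bounded. If $v\in\V_p$, the bounds then pass to every fixed norm on $\V_p$, including the supremum over $\R^d\times[0,T]$. They therefore also hold in the norm of \eqref{eq:old}, which includes the few end times that $J$ omits.

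The pilot also gives a guarantee for generation that involves no basis.

\begin{corollary}[Generated trajectories]\label{cor:flow}
Let Assumption~\ref{ass:reg} hold, let $h\le h_0$, and fix $\gamma\in(0,1)$ and a compact set $\Omega$. There are an estimator $\widetilde v$ and a constant $C$, now also depending on $\gamma$ and $\Omega$, with the following property. If $N\ge C\log(2/\delta)$, then with probability at least $1-\delta$,
\[
\sup_{\Omega\times[0,T]}|\widetilde v-v|+\sup_{x_0\in\Omega,\ t\le T}|\widetilde x_t-x_t|
\le C\Bigl(\frac{\log(2/\delta)}N\Bigr)^{\gamma/2}.
\]
Here $\widetilde x$ and $x$ are the flows of $\widetilde v$ and $v$ started at $x_0$.
\end{corollary}

Both results are proved in Appendix~\ref{app:main}.

\subsection{Optimality}

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $d\ge2$ and $\rho_0\propto\exp(-\sqrt{1+|x|^2})$. There is $c_1>0$, depending only on $d$, such that the following hold.
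\begin{enumerate}
\item[(a)] There are a class $\cC$, a function $\Theta$, and for each $p$ a space $\V_p$ of smooth fields with compact support in $x$, with the following property. Let $\delta\le1/8$ and let $N$ be large in terms of $p,\delta,T$. For every grid and every estimator $\check v$, some system satisfying Assumption~\ref{ass:reg} with $v\in\V_p$ has
\[
\mathbb P\bigl(\|\check v-v\|\ge c_1\varepsilon_N/\sqrt T\bigr)\ge\delta .
\]
This remains true if $\check v$ may use the continuous paths.
\item[(b)] Let $\eta:(0,1]\to(0,1]$ satisfy $\eta(h)=O(h^m)$ for every $m$. There is a class $\cC$ with the following property. For each $h$, there are two systems satisfying all of Assumption~\ref{ass:reg} except \eqref{eq:gradient}, whose observations have the same law and whose velocities satisfy $\|v-v'\|\ge c_1\eta(h)$.
\end{enumerate}
\end{theorem}

By (a), the rate in Theorem~\ref{thm:main}(b) is optimal in $N$ and $\delta$ for all $h\le h_0$, and jointly in $p$, $N$ and $\delta$ when $D_\V h^k\le1$. By (b), with the span of $v$ and $v'$ as the model, condition \eqref{eq:gradient} cannot be dropped. Applying (b) to $\sqrt\eta$ shows that $Ch^k$ in Theorem~\ref{thm:main}(a) cannot be replaced by $C\eta(h)$ for any such $\eta$. The proof is in Appendix~\ref{app:lower}.

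\section{Examples}

\paragraph{Ornstein--Uhlenbeck Process.}
Let $b$ be affine, $\sigma$ constant and possibly singular, and $\rho_0$ a nondegenerate Gaussian density. Then $v$ is affine in $x$ and analytic in $t\in[0,T]$. Let $\V_p$ consist of the fields that are affine in $x$ and polynomial in $t$ of degree at most $C\log N$, restricted to the grid. Polynomial approximation of analytic functions gives $\|v-\Pi v\|\le N^{-1/2}$. Every Gaussian vector $G$ satisfies $\E|G|^4\le3(\E|G|^2)^2$, so $\bar\kappa^4\le3$. The same inequality and Nikolskii's inequality for the Riemann sums are not needed to control $\mathcal E$: we may apply Theorem~\ref{thm:sample} directly, with $u_\star$ a polynomial approximation that is uniform in $t$, so that $\|v-u_\star\|_4\le N^{-1/2}$. With Theorem~\ref{thm:population} and Lemma~\ref{lem:noise}, this gives
\[
\|v_N-v\|\le C\bigl(h^k+\sqrt{\log(2N/\delta)/N}\bigr)
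\]
with probability at least $1-\delta$, whenever $N\ge C\log(2N/\delta)$.

\paragraph{Active Brownian Particle.}
Let the position $q\in\R^2$ and the heading $\theta\in\R$ solve
\[
dq_t=\bigl((\cos\theta_t,\sin\theta_t)+F(q_t)\bigr)dt,\qquad d\theta_t=dB_t,
\]
with $F\in C_b^\infty$ unknown. The noise has rank one in dimension three. The fields $V_1=\partial_\theta$, $[V_1,V_0]$ and $[V_1,[V_1,V_0]]$ are orthonormal, so \eqref{eq:gradient} holds. With, for instance, a product of logistic densities as $\rho_0$, Theorem~\ref{thm:main}(b) and Corollary~\ref{cor:flow} apply on a fixed grid.

\section{Conclusion}

For regularizing dynamics, the probability velocity can be learned on a fixed grid at the rate that is optimal for continuous observation. For general smooth dynamics, the discretization error can be made smaller than any prescribed power of $\Delta t$, and aliasing rules out more.

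\textbf{Limitations and Future Work.}
Theorem~\ref{thm:main}(b) excludes unbounded drifts and Gaussian initial laws, for which we prove only part (a). The pilot needs known smoothness bounds and solves an infinite-dimensional problem, and we make no claim about its computational cost. We also leave open the optimal dependence on the basis when $D_\V h^k$ is large.

\appendix
\section{Conventions and Proofs}

\subsection{Flows, Densities and Weighted Semigroups}\label{app:prelim}

We set $\|g\|_{C^m}=\max_{|\alpha|\le m}\sup|\partial^\alpha g|$, and $C_b^\infty$ is the space on which all these norms are finite. A prime marks an object built from $c'$ in place of $c$.

We use the following facts about stochastic flows \cite[Chapter 4]{kunita}. For coefficients as in Assumption~\ref{ass:smooth}, the solution map $\Phi_t:x\mapsto X_t^x$ is a smooth diffeomorphism. Each moment of $\partial^\alpha\Phi_t(x)$, $|\alpha|\ge1$, and of $(\nabla\Phi_t(x))^{-1}$ is at most $Ce^{Ct}$, uniformly in $x$. Consequently $P_t$ preserves the smooth functions whose derivatives grow polynomially, and $\partial_tP_t=\cL P_t=P_t\cL$ on them.

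\begin{lemma}\label{lem:density}
Under Assumption~\ref{ass:smooth}, $\rho_t$ is smooth and almost everywhere positive. For all $\alpha$ and $q<\infty$, $\sup_{t\le T}\|\partial^\alpha\rho_t/\rho_t\|_{L^q(\rho_t)}<\infty$.
\end{lemma}

\begin{proof}
Given $B$, the variable $X_t$ has a smooth positive density $\rho_t^B$, with
\[
\log\rho_t^B(\Phi_t(x))=\log\rho_0(x)-\log\det\nabla\Phi_t(x).
\]
By the chain rule, $G_\alpha=(\partial^\alpha\rho_t^B/\rho_t^B)(X_t)$ is a polynomial in $(\nabla\Phi_t)^{-1}$ and in derivatives of positive order of $\log\rho_0$ and $\Phi_t$, all evaluated at $X_0$. Its moments are therefore bounded on $[0,T]$. Integration by parts given $B$ yields
\[
\E[\partial^\alpha\phi(X_t)]=(-1)^{|\alpha|}\E[\phi(X_t)G_\alpha],\qquad\phi\in C_c^\infty .
\]
Thus $\rho_t=\E\rho_t^B>0$ has the integrable weak derivatives $\partial^\alpha\rho_t=\rho_t\,\E[G_\alpha\mid X_t=\cdot\,]$. Sobolev embedding gives smoothness, and Jensen's inequality gives the bound.
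\end{proof}

By this lemma and a cutoff, we may integrate by parts against $\rho_t$ any smooth function whose derivatives grow polynomially. In particular \eqref{eq:weak} holds for $u\in C_b^\infty$.

Call a positive function $\omega$ \emph{moderate} if $\nabla\log\omega\in C_b^\infty$.

\begin{lemma}\label{lem:semigroup}
Let $c\in\cC$ and let $\omega$ be moderate. The following hold for integers $m,s\ge0$, with constants uniform over $\cC$.
\begin{enumerate}
\item[(i)] $\|P_tg\|_{C^m}\le Ce^{Ct}\|g\|_{C^m}$.
\item[(ii)] $\int\omega P_tg\le e^{Ct}\int\omega g$ for $g\ge0$.
\item[(iii)] $\|\omega P_tg\|_{H^{-s}}\le Ce^{Ct}\|\omega g\|_{H^{-s}}$ whenever $\omega g\in L^2$.
\item[(iv)] If $\rho_0$ is moderate, then $\rho_t/\rho_0$ is bounded below and bounded in each $C^m$, uniformly in $t\le T$. Moreover $\E[|X_\tau-X_t|^2\mid X_t]\le C|\tau-t|$ for all $\tau,t\in[0,T]$.
\end{enumerate}
\end{lemma}

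\begin{proof}
Let $\cL^*$ be the formal adjoint of $\cL$. Then
\[
\omega^{-1}\cL^*(\omega\phi)=\tfrac12\Sigma:\nabla^2\phi+\bar b\cdot\nabla\phi+q\phi,
\qquad\bar b=\frac{\nabla\cdot(\omega\Sigma)}\omega-b,\quad q=\frac{\cL^*\omega}\omega,
\]
and $\bar b,q\in C_b^\infty$. Let $\bar X^y$ be the diffusion with coefficients $(\bar b,\sigma)$ started at $y$. Put $M_t^y=\exp\int_0^tq(\bar X^y_\tau)\,d\tau$ and $U_t\phi(y)=\E[\phi(\bar X_t^y)M_t^y]$. Differentiation under the expectation and Cauchy--Schwarz give
\begin{equation}\label{eq:derivatives}
|\partial^\alpha U_t\phi(y)|^2\le Ce^{Ct}\sum_{|\alpha'|\le|\alpha|}\E|\partial^{\alpha'}\phi(\bar X_t^y)|^2 .
\end{equation}
The same estimate for $P_t$ proves (i).

Let $\phi,g\in C_c^\infty$. Since the coefficients are bounded, \eqref{eq:derivatives} shows that $U_\tau\phi$ and its derivatives have Gaussian tails. The weight $\omega$ and its derivatives grow at most exponentially. By the Feynman--Kac formula and integration by parts, $\int\omega\,(U_\tau\phi)(P_{t-\tau}g)$ is constant in $\tau$. This proves
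\begin{equation}\label{eq:duality}
\int\omega(x)\,\E[F(x,X_t^x)]\,dx=\int\omega(y)\,\E[F(\bar X_t^y,y)M_t^y]\,dy
\end{equation}
for $F(x,y)=\phi(x)g(y)$. Both sides are integrals against Radon measures, so \eqref{eq:duality} holds for all measurable $F\ge0$.

Taking $F=g(y)$ gives (ii). Apply (ii) to $\bar X$ with weight $1$ and integrate \eqref{eq:derivatives}. This gives $\|U_t\phi\|_{H^s}\le Ce^{Ct}\|\phi\|_{H^s}$. Since $\int\phi\,\omega P_tg=\int\omega g\,U_t\phi$, (iii) follows by duality.

With $\omega=\rho_0$, \eqref{eq:duality} gives $\rho_t=\rho_0U_t1$. The function $U_t1$ is at least $e^{-Ct}$, and it is bounded in $C^m$ by \eqref{eq:derivatives}. In particular the densities $\rho_\tau$, $\tau\le T$, are uniformly moderate. The increment bound is immediate for $\tau\ge t$. For $\tau<t$, use \eqref{eq:duality} over time $t-\tau$ with $\omega=\rho_\tau$ and $F=g(y)|x-y|^2$, where $g\ge0$:
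\[
\E[g(X_t)|X_\tau-X_t|^2]\le C(t-\tau)\int\rho_\tau g\le C(t-\tau)\,\E g(X_t).\qedhere
\]
\end{proof}

Under Assumption~\ref{ass:reg}, the weights $w$ and $w^2$ are moderate. The density $\rho_0$ is bounded because it is integrable and log-Lipschitz, so the moment assumption gives $w\in L^2$. Also $1/w_0\in H^s$ for every $s$. For $g,\phi\in C_b^\infty$ it follows that
\begin{equation}\label{eq:rules}
\begin{gathered}
[g]_{s+1}\le[g]_s\le C\|g\|_\infty,\qquad[\nabla g]_{s+1}\le C[g]_s,\\
[\phi g]_s\le C\|\phi\|_{C^s}[g]_s,\qquad\Bigl|\int g\rho_0\Bigr|\le C[g]_s .
\end{gathered}
\end{equation}
In particular, for $c'\in\cC$ and $s\ge d+2$,
\begin{equation}\label{eq:generators}
[(\cL-\cL')g]_s\le C\,\dist(c,c')\,\|g\|_{C^{s+2}} .
\end{equation}
We will also use Duhamel's formula,
\begin{equation}\label{eq:duhamel}
P_tg-P_t'g=\int_0^tP_\tau(\cL-\cL')P'_{t-\tau}g\,d\tau,\qquad g\in C_b^\infty .
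\end{equation}

\subsection{Proof of the Population Approximation}\label{app:population}

\begin{proof}[Proof of Theorem~\ref{thm:population}]
We first derive a formula that holds for any $u\in C_b^\infty(\R^d;\R^d)$ and any initial law $\nu$ with all moments. Fix $t=t_j$ with $j\in J$, and let
\[
F(\tau)=\tfrac12\E^{c,\nu}[u(X_t)\cdot(X_{t+\tau}-X_{t-\tau})],\qquad0\le\tau\le kh .
\]
Let $\mathcal A$ be a differential operator whose coefficients are smooth, with derivatives of polynomial growth. Then
\[
\frac d{d\tau}P_{t-\tau}\mathcal AP_\tau u=P_{t-\tau}(\mathcal A\cL-\cL\mathcal A)P_\tau u .
\]
By the Markov property, $-\E^{c,\nu}[u(X_t)\cdot X_{t-\tau}]=\int P_{t-\tau}\mathcal AP_\tau u\,d\nu$ for $\mathcal Au=-x\cdot u$. The successive commutators of this operator are
\[
\mathcal A_0u=b\cdot u+\Sigma:\nabla u,\qquad\mathcal A_{m+1}=\mathcal A_m\cL-\cL\mathcal A_m .
\]
Hence
\[
F^{(m+1)}(\tau)=\tfrac12\int\bigl[P_t(u\cdot P_\tau\cL^mb)+P_{t-\tau}\mathcal A_mP_\tau u\bigr]d\nu .
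\]
In particular $F(0)=0$ and $F'(0)=\E^{c,\nu}[\mathcal Gu(X_t)]$. The operator $\mathcal A_k$ has order at most $2k+1$. Its coefficients are polynomials in $b$, $\Sigma$ and their derivatives up to order $2k$.

The binomial identities give $\sum_ia_ii=1$ and $\sum_ia_ii^m=0$ for $2\le m\le k$. Taylor's formula with integral remainder therefore yields
\begin{equation}\label{eq:peano}
\E^{c,\nu}\bigl[u(X_{t_j})\cdot Y_j-\mathcal Gu(X_{t_j})\bigr]=\int_0^{kh}\pi_h(\tau)\int g^c_{j,\tau}\,d\nu\,d\tau,
\end{equation}
where
\[
g^c_{j,\tau}=\tfrac12P_{t_j}(u\cdot P_\tau\cL^kb)+\tfrac12P_{t_j-\tau}\mathcal A_kP_\tau u,\qquad
\pi_h(\tau)=\frac1{k!\,h}\sum_{i=1}^ka_i(ih-\tau)_+^k .
\]
Note that $\int_0^{kh}|\pi_h|\le Ch^k$.

Now take $\nu=\rho_0$. By Lemma~\ref{lem:density}, the field $G_\tau=\mathcal A_k^*\rho_\tau/\rho_\tau$ is bounded in $L^4(\rho_\tau)$ for $\tau\le T$. Integration by parts and the Markov property give
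\[
\int g^c_{j,\tau}\,\rho_0=\tfrac12\E\Bigl[u(X_t)\cdot\bigl(\cL^kb(X_{t+\tau})+G_{t-\tau}(X_{t-\tau})\bigr)\Bigr].
\]
By H\"older's inequality, this is at most $C\|u\|_{L^{4/3}(\rho_t)}$ in absolute value. The left side of \eqref{eq:peano} equals $\int u\cdot(v_h-v)(\cdot,t)\,\rho_t$. Since $C_b^\infty$ is dense in $L^{4/3}(\rho_t)$, we get $\|(v_h-v)(\cdot,t_j)\|_{L^4(\rho_{t_j})}\le Ch^k$ for every $j\in J$.
\end{proof}

\subsection{Proof of the Exact Recovery}\label{app:stability}

\begin{proof}[Proof of Theorem~\ref{thm:stability}]
Put $s=d+2$ and $\dist=\dist(c,c')$, which is finite by \eqref{eq:rules}. Let $\|\cdot\|_{\mathrm{op}}$ be the operator norm for $[\cdot]_s$.

\emph{Step 1: the semigroup is continuous in operator norm.}
Let $t>0$ and $0\le\tau\le1$. For $f\in C_c^\infty$, condition \eqref{eq:gradient} gives
\[
|P_{t+\tau}f(x)-P_tf(x)|\le\Theta(t)\|f\|_\infty\,\E|X_\tau^x-x|\le C\Theta(t)\sqrt\tau\,\|f\|_\infty .
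\]
So the signed kernel of $P_{t+\tau}-P_t$ has total variation at most $C\Theta(t)\sqrt\tau$ at every $x$. By Cauchy--Schwarz,
\[
|(P_{t+\tau}-P_t)g|^2\le C\Theta(t)\sqrt\tau\,(P_{t+\tau}+P_t)|g|^2 .
\]
Integrate this against $w^2$ and use Lemma~\ref{lem:semigroup}(ii). The operator $w(P_{t+\tau}-P_t)w^{-1}$ then has norm at most $Ce^{Ct}\Theta(t)^{1/2}\tau^{1/4}$ on $L^2$. On $H^{-s}$ and $H^{-2s}$ its norm is at most $Ce^{Ct}$, by Lemma~\ref{lem:semigroup}(iii). Interpolation between $L^2$ and $H^{-2s}$ gives
\[
\|P_{t+\tau}-P_t\|_{\mathrm{op}}\le Ce^{Ct}\min\{1,\Theta(t)^{1/4}\tau^{1/8}\}.
\]
Set $Q_t=e^{-\lambda t}P_t$ with $\lambda$ a sufficiently large constant. For $0\le\tau\le h$ we obtain
\begin{equation}\label{eq:continuity}
\|Q_t\|_{\mathrm{op}}\le Ce^{-t},\qquad
\|Q_t-Q_{t+\tau}\|_{\mathrm{op}}\le Ce^{-t}\bigl(h+\min\{1,\Theta(t)^{1/4}h^{1/8}\}\bigr).
\end{equation}
Dominated convergence shows that
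\[
\vartheta(h):=h+\int_0^\infty e^{-t}\min\{1,\Theta(t)^{1/4}h^{1/8}\}\,dt\longrightarrow0\qquad(h\to0).
\]

\emph{Step 2: an inversion formula.}
Fix $f\in\mathcal F$ and put
\[
y=\cL_h^cf-\cL_h^{c'}f,\qquad g(\tau)=e^{\lambda\tau}(\cL-\cL')P'_{h-\tau}f .
\]
The map $\tau\mapsto g(\tau)$ is continuously differentiable in every $C^m$ norm. By \eqref{eq:duhamel}, $hy=\int_0^hQ_\tau g(\tau)\,d\tau$. Since $(\lambda-\cL)Q_\tau=-\partial_\tau Q_\tau$ on $C_b^\infty$, integration by parts in $\tau$ gives
\begin{align*}
h(\lambda-\cL)y&=g(0)-Q_hg(h)+\int_0^hQ_\tau\dot g(\tau)\,d\tau\\
&=(\mathrm{Id}-Q_h)g(0)+\int_0^h(Q_\tau-Q_h)\dot g(\tau)\,d\tau .
\end{align*}
Apply $(\mathrm{Id}-Q_h)^{-1}=\sum_{i\ge0}Q_{ih}$, a series that converges in the supremum norm. The result is
\begin{equation}\label{eq:inversion}
g(0)=h\sum_{i\ge0}Q_{ih}(\lambda-\cL)y-\sum_{i\ge0}\int_0^h\bigl(Q_{ih+\tau}-Q_{(i+1)h}\bigr)\dot g(\tau)\,d\tau .
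\end{equation}

\emph{Step 3: absorbing the remainder.}
By \eqref{eq:continuity} and \eqref{eq:rules}, the first term on the right of \eqref{eq:inversion} has norm at most $C[(\lambda-\cL)y]_s\le C[y]_d$. Next,
\[
\dot g(\tau)=e^{\lambda\tau}(\cL-\cL')(\lambda-\cL')P'_{h-\tau}f,
\]
so $[\dot g(\tau)]_s\le C\dist$ by \eqref{eq:generators} and Lemma~\ref{lem:semigroup}(i). Substituting $t=ih+\tau$ in \eqref{eq:continuity} bounds the second term by $C\vartheta(h)\dist$. Finally $\|P_h'f-f\|_{C^{s+2}}\le Ch$, so $[g(0)-(\cL-\cL')f]_s\le Ch\dist$. Altogether,
\[
[(\cL-\cL')f]_s\le C[y]_d+C\vartheta(h)\dist .
\]
For $f=e^{\mathrm i\xi\cdot x}$ we have
\[
\bar f\,(\cL-\cL')f=\mathrm i\,\xi\cdot(b-b')-\tfrac12\xi^\top(\Sigma-\Sigma')\xi .
\]
As $\xi$ ranges over the vectors $e_i+e_j$, the real and imaginary parts determine $b-b'$ and $\Sigma-\Sigma'$ linearly. Hence
\[
\dist\le C\max_{f\in\mathcal F}[(\cL-\cL')f]_s\le C\max_{f\in\mathcal F}[\cL_h^cf-\cL_h^{c'}f]_d+C\vartheta(h)\dist .
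\]
Choose $h_0$ so that $C\vartheta(h_0)\le1/2$. Since $\vartheta$ is increasing, the last term can be moved to the left for every $h\le h_0$.
\end{proof}

\subsection{Proofs of the Finite-Sample Results}\label{app:sample}

\begin{proof}[Proof of Theorem~\ref{thm:sample}]
We may assume that $\Lambda$ and $\|v_h-u_\star\|_4$ are finite. For $z\in\V_p$ define the centered variable
\[
R_\Xi(z)=S_\Xi(z)-\langle z,u_\star\rangle_\Xi-\langle z,v_h-u_\star\rangle .
\]

\emph{Step 1: the variance of one trajectory.}
Let $\|z\|=1$. For $1\le|i|\le k$, let $\zeta_{j,i}$ be $z_j(X_{t_j})\cdot(X_{t_{j+i}}-X_{t_j})$ minus its conditional mean given $X_{t_j}$. Then
\[
S_\Xi(z)-\langle z,v_h\rangle_\Xi=\frac1{2nh}\sum_{i=1}^ka_i\sum_{j\in J}(\zeta_{j,i}-\zeta_{j,-i}).
\]
Let $i>0$ and $j'\ge j+i$. The variable $\zeta_{j',i}$ has mean zero given the states up to $t_{j'}$, and these states determine $\zeta_{j,i}$. The Markov property is symmetric in time, so $\zeta_{j,-i}$ has mean zero given the states from $t_j$ onward, and these determine $\zeta_{j',-i}$. Thus, for each sign, the terms within one residue class modulo $i$ are orthogonal. Cauchy--Schwarz over the $i$ classes gives
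\[
\E\Bigl(\sum_{j\in J}\zeta_{j,\pm i}\Bigr)^2\le i\sum_{j\in J}\E\zeta_{j,\pm i}^2\le i^2nh\Lambda .
\]
We have $\sum_ii|a_i|<2^k$ and $nh\ge T/2$. Moreover, for any field $g$,
\[
\E\langle z,g\rangle_\Xi^2\le(\E\|z\|_\Xi^4)^{1/2}(\E\|g\|_\Xi^4)^{1/2}\le\kappa^2\|g\|_4^2 .
\]
Taking $g=v_h-u_\star$ and combining these bounds, we get
\[
(\E R_\Xi(z)^2)^{1/2}\le\varsigma:=2^k\sqrt{2\Lambda/T}+\kappa\|v_h-u_\star\|_4 .
\]

\emph{Step 2: most blocks are good in every direction.}
Let $N_0=\lfloor N/K\rfloor$. If $c_0$ is large in terms of $C_0$, then $N_0\ge32\kappa^4$. Call a block $I$ \emph{bad} for a unit vector $z$ if
\[
\|z\|_I^2<\tfrac12\qquad\text{or}\qquad R_I(z)>3\varsigma/\sqrt{N_0}.
\]
By Chebyshev's inequality this has probability at most $\frac18+\frac19<\frac14$.

A family of sets defined by two polynomial inequalities of degree at most two in $p$ real parameters has VC dimension $O(p)$ \cite{gj}. This applies to the bad events, indexed by $z$. For $K$ independent blocks, the VC inequality \cite[Theorem 8.3.23]{vershynin} and the bounded differences inequality show that their frequencies exceed their probabilities by at most $O(\sqrt{(p+\log(2/\delta))/K})$, uniformly in $z$, with probability at least $1-\delta/2$. For a large universal $C_0$ this excess is less than $1/4$. On that event, which does not involve $A$, more than half of the blocks are good for each unit $z$.

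\emph{Step 3: the minimizer.}
Fix $A$ and put
\[
r=\frac{3\varsigma}{\sqrt{N_0}}+\sup_{\|u\|=1}|\langle u,v_h-u_\star\rangle-A(u)| .
\]
Expanding the square gives
\[
\mathcal J_I(u_\star+z)-\mathcal J_I(u_\star)=\|z\|_I^2-2\bigl(R_I(z)+\langle z,v_h-u_\star\rangle-A(z)\bigr).
\]
By Step 2 and homogeneity, the median of the left side is at least $\frac12\|z\|^2-2r\|z\|$ for every $z\in\V_p$. Let $\Gamma(u)$ be the supremum in \eqref{eq:estimator}. Since $K$ is odd, the median commutes with a change of sign, so
\[
\Gamma(u_\star)\le\sup_z\bigl(2r\|z\|-\tfrac12\|z\|^2\bigr)=2r^2,\qquad
\Gamma(u_\star+z)\ge\tfrac12\|z\|^2-2r\|z\| .
\]
The function $\Gamma$ is lower semicontinuous and coercive, so it has a minimizer. Any minimizer $u_\star+z$ satisfies $\frac12\|z\|^2-2r\|z\|\le2r^2$, whence $\|z\|\le5r$. Finally, $N_0^{-1/2}$ is at most a universal multiple of $\varepsilon_N$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
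Minkowski's inequality gives $\kappa\le\bar\kappa$. Under Assumption~\ref{ass:smooth}, $\E|X_t-X_\tau|^4\le C|t-\tau|^2$, so Cauchy--Schwarz gives $\Lambda\le C\bar\kappa^2$. Under Assumption~\ref{ass:reg}, condition on $X_{t_j}$ and apply Lemma~\ref{lem:semigroup}(iv).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:phibe}]
Constants here depend only on $M,T,d$. Split $\Delta_j$ into its drift and martingale parts. By the Minkowski and Burkholder inequalities, their $L^8$ norms are at most $Ch$ and $C\sqrt h$. Let $\|u\|=1$. The products of $u_j(X_{t_j})$ with the martingale parts are orthogonal, so they contribute at most $C\sqrt{Lh}/(Lh)=C/\sqrt T$ to the $L^2$ norm of $S_\Xi(u)$. The drift and quadratic terms contribute at most $C$, by H\"older's inequality.

Thus $\E S_\Xi(u)^2\le C$. Since $\widehat v\in\V_p$ and $\E S_\Xi(u)=\langle u,\widehat v\rangle$, this gives $\|\widehat v\|\le C$. Also $\kappa\le M$. The centered variable $R_\Xi(u)=S_\Xi(u)-\langle u,\widehat v\rangle_\Xi$ therefore has variance at most $C$. Steps 2 and 3 above now apply, with $\widehat v$ in place of both $v_h$ and $u_\star$.
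\end{proof}

\subsection{Proof of the Overall Convergence}\label{app:main}

Put $\epsilon=\sqrt{\log(2/\delta)/N}\le\varepsilon_N$. The next two lemmas are stated under Assumption~\ref{ass:reg}.

\begin{lemma}[The pilot]\label{lem:pilot}
If $h\le h_0$, then with probability at least $1-\delta/2$,
\[
\dist(c,\widetilde c)\le C\epsilon,\qquad
\sup_{\|g\|_{C^d}\le1}\Bigl|\int g\,d\nu_N-\int g\rho_0\Bigr|\le C\epsilon .
\]
\end{lemma}

\begin{proof}
Both left sides are bounded, so we may assume that $N$ exceeds the number of blocks. Let $\bar\rho=L^{-1}\sum_{j<L}\rho_{t_j}$. Then
\[
\E Z=w_0\bar\rho,\qquad\E Z_f=w_0\bar\rho\,\cL_h^cf .
\]
Since $\cL_h^{c'}f=h^{-1}\int_0^hP'_\tau\cL'f\,d\tau$, we have $\|\cL_h^{c'}f\|_{C^d}\le C$ for all $c'\in\cC$.

The norm $\|\delta_x\|_{H^{-d}}$ is finite and independent of $x$, so $\E\|Z\|_{H^{-d}}^2\le C$. Each difference quotient in $Z_f$ equals $\cL_h^cf(X_{t_j})$ plus a martingale difference with conditional variance at most $C/h$. Martingale differences in a Hilbert space are orthogonal. Hence
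\[
\E\|Z_f\|_{H^{-d}}^2\le C+\frac{C}{Lh}\le C .
\]
For a variable $Z$ in a separable Hilbert space, the geometric median of $K'$ block means of $N$ independent copies lies within $C\sqrt{K'\E\|Z\|^2/N}$ of $\E Z$ with probability at least $1-e^{-K'/C}$, where $C$ is universal \cite[Theorem 3.1 and Corollary 4.1]{minsker}. For large $C_d$, a union bound shows that $\widetilde m$ and all $\widetilde m_f$ are within $C\epsilon$ of their targets, with probability at least $1-\delta/4$.

On this event, uniformly in $c'\in\cC$, the criterion \eqref{eq:pilot} is within $C\epsilon$ of
\[
\max_{f\in\mathcal F}\|w_0\bar\rho\,(\cL_h^cf-\cL_h^{c'}f)\|_{H^{-d}} .
\]
This expression vanishes at $c'=c$, so it is at most $C\epsilon$ at $\widetilde c$. By Lemma~\ref{lem:semigroup}(iv), $\|\rho_0/\bar\rho\|_{C^d}\le C$. Thus $[\cL_h^cf-\cL_h^{\widetilde c}f]_d\le C\epsilon$, and Theorem~\ref{thm:stability} gives the first claim. The pilot can be chosen measurably. Indeed, the criterion is continuous under local $C^d$ convergence of the uniformly bounded functions $\cL_h^{c'}f$, so it suffices to search a fixed countable subset of $\cC$.

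For the second claim, note that $\|g/w_0\|_{H^d}\le C\|g\|_{C^d}$. The supremum is therefore at most $C\|w_0(\nu_N-\rho_0)\|_{H^{-d}}$, whose mean is at most $CN^{-1/2}$. Changing one initial state changes the supremum by at most $2/N$. The bounded differences inequality gives the claim with probability at least $1-\delta/4$.
\end{proof}

\begin{lemma}[Comparison of two systems]\label{lem:compare}
Let $c'\in\cC$, $\dist=\dist(c,c')$, $s\ge d+2$, $t\le T$ and $g,g'\in C_b^\infty$. Let $\mathcal A$ be a differential operator of order at most $l$, whose coefficients are fixed polynomials in $b$, $\Sigma$ and their derivatives up to order $l$. Then
\begin{align}
[P_tg-P_t'g']_s&\le C\bigl([g-g']_s+\dist\,\|g'\|_{C^{s+2}}\bigr),\label{eq:compareP}\\
[\mathcal Ag-\mathcal A'g']_{s+l}&\le C\bigl([g-g']_s+\dist\,\|g'\|_{C^{s+2l}}\bigr).\label{eq:compareA}
\end{align}
\end{lemma}

\begin{proof}
For \eqref{eq:compareP}, write the difference as $P_t(g-g')+(P_t-P_t')g'$. Then use \eqref{eq:duhamel}, \eqref{eq:generators} and Lemma~\ref{lem:semigroup}(i) and (iii).

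For \eqref{eq:compareA}, write it as $\mathcal A(g-g')+(\mathcal A-\mathcal A')g'$. The second part is a finite sum of products of three factors. One factor is a derivative of order at most $l$ of $b-b'$ or $\Sigma-\Sigma'$. One is bounded in every $C^m$, uniformly over $\cC$. One is a derivative of order at most $l$ of $g'$. Both parts are now bounded by \eqref{eq:rules}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:sample} with $u_\star=\Pi v$. For $u\in\V_p$ we have $\langle u,v_h-\Pi v\rangle=\langle u,v_h-v\rangle$. By Theorem~\ref{thm:population}, $\|v_h-\Pi v\|_4\le\|v-\Pi v\|_4+Ch^k$. So, with probability at least $1-\delta/2$, every $A$ satisfies
\begin{equation}\label{eq:master}
\|v_N^A-v\|\le\mathcal E+5\sup_{u\in\V_p,\,\|u\|=1}|\langle u,v_h-v\rangle-A(u)|+C\bigl(\sqrt\Lambda+\kappa h^k\bigr)\varepsilon_N .
\end{equation}

(a) For $A=0$ the supremum is at most $Ch^k$, by Theorem~\ref{thm:population}. The last term is at most $C\bar\kappa\varepsilon_N$, by Lemma~\ref{lem:noise}.

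(b) Now $\Lambda\le C$ and $\kappa\le D_\V$, so the last term is at most $C(1+D_\V h^k)\varepsilon_N$. Since \eqref{eq:master} holds for all $A$ at once, we may take $A=\beta^{\widetilde c,\nu_N}$. It remains to bound the supremum on the event of Lemma~\ref{lem:pilot}.

Let $\|u\|=1$, and define $g_{j,\tau}^c$ and $g_{j,\tau}^{\widetilde c}$ as in \eqref{eq:peano}, with the field $u_j$. Apply \eqref{eq:peano} to $(c,\rho_0)$ and to $(\widetilde c,\nu_N)$. This gives
\[
|\beta^{c,\rho_0}(u)-\beta^{\widetilde c,\nu_N}(u)|
\le Ch^k\sup_{j,\tau}\Bigl(\Bigl|\int(g^c_{j,\tau}-g^{\widetilde c}_{j,\tau})\rho_0\Bigr|
+\Bigl|\int g^{\widetilde c}_{j,\tau}\,d\nu_N-\int g^{\widetilde c}_{j,\tau}\,\rho_0\Bigr|\Bigr).
\]
By Lemma~\ref{lem:semigroup}(i), $\|g^{\widetilde c}_{j,\tau}\|_{C^d}\le CD_\V$. The second term in the bracket is thus at most $CD_\V\epsilon$.

For the first term, we apply Lemma~\ref{lem:compare} to each operator in $g_{j,\tau}$ in turn, starting from $s=d+2$.
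\begin{itemize}
\item For $P_{t_j-\tau}\mathcal A_kP_\tau u_j$, use \eqref{eq:compareP}, then \eqref{eq:compareA} with $l=2k+1$, then \eqref{eq:compareP}. This takes $d+4k+6$ derivatives of $u_j$.
\item For $P_{t_j}(u_j\cdot P_\tau\cL^kb)$, use \eqref{eq:compareA} with $l=2k$ and $(g,g')=(b,\widetilde b)$, then \eqref{eq:compareP}, the product rule in \eqref{eq:rules}, and \eqref{eq:compareP} again. This takes $d+2k+4$ derivatives of $u_j$.
\end{itemize}
We obtain
\[
[g^c_{j,\tau}-g^{\widetilde c}_{j,\tau}]_{d+2k+3}\le CD_\V\,\dist(c,\widetilde c)\le CD_\V\epsilon .
\]
The last rule in \eqref{eq:rules} bounds the first term by $CD_\V\epsilon$ as well. Hence the supremum in \eqref{eq:master} is at most $CD_\V h^k\epsilon$. The two events hold together with probability at least $1-\delta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:flow}]
Choose an integer $m$ with $m/(m+2d+6)\ge\gamma$. Let $\chi\in C_c^\infty$ have integral one and vanishing moments of orders $1,\dots,m-1$. Put $\ell=\epsilon^{1/(m+2d+6)}$ and $\phi_x(y)=\ell^{-d}\chi((x-y)/\ell)$. Define
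\[
\widetilde\rho(x,t)=\E^{\widetilde c,\nu_N}[\phi_x(X_t)],\qquad
\widetilde\jmath_i(x,t)=\E^{\widetilde c,\nu_N}[\mathcal G^{\widetilde c}(\phi_xe_i)(X_t)],\qquad
\widetilde v=\frac{\widetilde\jmath}{\max\{\widetilde\rho,\epsilon\}} .
\]
The field $\widetilde v$ is bounded, continuous in $t$ and Lipschitz in $x$, so its flow exists.

With $(c,\rho_0)$ in place of $(\widetilde c,\nu_N)$, the two expectations equal $\int\phi_x\rho_t$ and $\int\phi_x\rho_tv_i$, by \eqref{eq:weak}. Work on the event of Lemma~\ref{lem:pilot}. By Lemma~\ref{lem:compare} and \eqref{eq:rules}, this replacement changes each expectation by at most $C\epsilon\|\phi_x\|_{C^{d+6}}\le C\epsilon\ell^{-2d-6}$. By Lemma~\ref{lem:semigroup}(iv), $\rho_t$ and $v(\cdot,t)$ are bounded in $C^m$ uniformly in $t\le T$. Taylor's formula then gives
\[
|\widetilde\rho-\rho_t|+|\widetilde\jmath-\rho_tv|\le C(\ell^m+\epsilon\ell^{-2d-6})\le C\epsilon^\gamma
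\quad\text{on }\R^d\times[0,T].
\]

Let $\Omega'$ be the closed $(T\|v\|_\infty+1)$-neighborhood of $\Omega$. The densities $\rho_t$ are bounded below on $\Omega'$, so $|\widetilde v-v|\le C\epsilon^\gamma$ on $\Omega'\times[0,T]$ once $\epsilon$ is small. Since $v$ is Lipschitz, Gr\"onwall's inequality gives $|\widetilde x_t-x_t|\le C\epsilon^\gamma$ until $\widetilde x$ leaves $\Omega'$. For small $\epsilon$ this bound is less than one, so $\widetilde x$ stays in $\Omega'$ up to time $T$.
\end{proof}

\subsection{Proof of the Lower Bounds}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) Fix a nonzero smooth function $\chi$ supported in the unit ball. Let $\chi_i=\chi(\cdot-3ie_1)$ and $\nabla^\perp=(-\partial_2,\partial_1,0,\dots,0)$. The fields
\[
\phi_i=\rho_0^{-1}\nabla^\perp(\rho_0\chi_i)=\nabla^\perp\chi_i+\chi_i\nabla^\perp\log\rho_0
\]
are nonzero, have disjoint supports, and satisfy $\nabla\cdot(\rho_0\phi_i)=0$. They are bounded in each $C^m$, uniformly in $i$. Let $\psi_i$ be $\phi_i$ normalized in $L^2(\rho_0)$, and let $\V_p$ be the span of $\psi_1,\dots,\psi_p$. Take
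\[
\sigma=I_d,\qquad b_\theta=\tfrac12\nabla\log\rho_0+\sum_{i=1}^p\theta_i\psi_i,\qquad
|\theta|\le\min_{i\le p}\|\phi_i\|_{L^2(\rho_0)} .
\]
These systems lie in one class $\cC$ that does not depend on $p$. Bismut's formula
\[
\nabla P_tf(x)=\frac1t\,\E\Bigl[f(X_t^x)\int_0^t\nabla\Phi_\tau(x)^\top dB_\tau\Bigr]
\]
gives \eqref{eq:gradient} for $t\le1$, and the semigroup property extends it to all $t$, with $\Theta(t)=C\min\{t,1\}^{-1/2}$.

The density $\rho_0$ is invariant for each system. Hence $v_\theta=\sum_i\theta_i\psi_i$ and $\|v_\theta-v_{\theta'}\|=|\theta-\theta'|$. By Girsanov's theorem, the Kullback--Leibler divergence between the laws of $N$ continuous paths is $NT|\theta-\theta'|^2/2$. For large $N$, all parameters chosen below are admissible.

We use two standard testing bounds \cite[Chapter 2]{tsybakov}. If two laws have divergence at most $H$, every test errs with probability at least $e^{-H}/4$ under one of them. If $M$ laws have pairwise divergences at most $H$, the corresponding probability is at least $1-(H+\log2)/\log M$.

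First take two parameters with $|\theta-\theta'|^2=2\log(1/(4\delta))/(NT)$. Under one of them, the error of $\check v$ is at least $|\theta-\theta'|/2$ with probability at least $\delta$. Note that $\log(1/(4\delta))\ge\frac14\log(2/\delta)$ for $\delta\le1/8$. This settles $p=1$.

For $p\ge2$, let $r^2=p/(16NT)$. By a volume argument, the ball of radius $r$ contains $2^p$ points at mutual distances at least $r/2$. Their divergences are at most $p/8$. Under one of them, the error is at least $r/4$ with probability at least
\[
1-\frac1{8\log2}-\frac1p>\frac18 .
\]
The larger of the two error levels is at least $c_1\varepsilon_N/\sqrt T$.

(b) Take $\sigma=\mathrm{diag}(0,1,\dots,1)$ and the drifts
\[
b=e_1,\qquad b'=e_1+\eta(h)\sin(2\pi x_1/h)\,e_2 .
\]
Since $\sup_{h\le1}\eta(h)h^{-m}<\infty$ for every $m$, these systems lie in one class $\cC$ for all $h$. Drive both with the same $X_0$ and $B$. In both, the first coordinate is $X_0^1+t$, so the extra drift integrates to zero over each sampling interval. The two solutions therefore coincide at all observation times. Their densities at those times agree, and so
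\[
\|v-v'\|^2=\eta(h)^2\,\E\sin^2(2\pi X_0^1/h).
\]
The expectation is positive and continuous in $h\in(0,1]$, and it tends to $1/2$ as $h\to0$ by the Riemann--Lebesgue lemma. It is therefore bounded below by a positive constant.
\end{proof}

\end{document}
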